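\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\boldsymbol e}
\newcommand{\eps}{\varepsilon}
\newcommand{\se}{\mathfrak{se}(3)}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\begin{document}
\begin{center}
{\Large\bf On the mobility and efficiency of swimmers\\[3pt]
in generalized Newtonian fluids}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A smooth body deforms at constant volume in an unbounded, inertialess, three-dimensional fluid whose viscosity depends on the shear rate, with local flow index in a compact subset of $(0,2)$. We prove that, unless the fluid is Newtonian, every body can perform every rigid displacement by strokes of arbitrarily small amplitude, with time and energy bounded independently of the amplitude. For any given body, the scallop theorem holds for strokes of all amplitudes if and only if the fluid obeys a power law. For power laws we find the supremum, over all (possibly disconnected) bodies, of the efficiency of strokes of vanishing amplitude.
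\end{abstract}

\section{Introduction}
\subsection{Motivation}
Can a microscopic swimmer cross a pool without visibly changing its shape? In water it can, but the price grows without bound. It has been known since Taylor [T] and Lighthill [Li] that a stroke of amplitude $\eps$ gains a distance of order $\eps^2$. Covering a given distance in a given time then costs an energy of order $\eps^{-2}$. The reason is that the swimming velocity is linear in the rate of deformation, so the first order terms cancel over a period. Linearity also yields Purcell's scallop theorem [P]: a swimmer which runs through a sequence of shapes and retraces it, at any pace, returns to its starting point.

Wolansky [W] isolated another mechanism of locomotion in a mechanical analog of the swimmer. He considered $N$ particles with dissipation $\sum m_i|\dot y_i+\dot x|^p$, where the $y_i$ are prescribed and $\dot x$ minimizes the dissipation. Nothing here depends on the shape, so small strokes are as efficient as large ones. The system moves precisely when $\dot x$ is a {\it nonlinear} function of $\dot y$, which requires $p\neq2$ and $N>2$. He asked how efficient such a system can be, and proved that an optimal one exists. Our aim is to settle the questions of mobility and efficiency for the swimmer itself, with the particles replaced by a nonlinear Stokes flow around a body of arbitrary shape.

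For linear fluids there is a rigorous theory of controllability [LM] and of the scallop theorem [IY], [HI]. For shear-dependent viscosity, the results known to us concern particular swimmers and particular laws. They rest on asymptotic expansions [VL], [DZEP], [NPP], [KY], on computation [MSL] or on experiment [Q]. The closest are [DZEP], where a cubic term appears in the expansion of the speed of a sphere in a Carreau fluid, and [MSL], [Q], [KY], which exhibit reciprocal swimmers. For a general body and a strongly nonlinear law there is no explicit flow to expand around, and the equations may degenerate where the shear vanishes.

\subsection{Objectives and outline of results}
In section~\ref{model} we describe the model. The fluid fills the exterior of the body in $\R^3$, has neither inertia nor memory, and satisfies the growth condition (\ref{index}).

In section~\ref{mob} we prove that Wolansky's mechanism acts on {\it every} body, in {\it every} such non-Newtonian fluid, and in all six directions of translation and rotation (Theorem~\ref{main}). At fixed rates of deformation, suitable strokes of amplitude $\eps$ gain a distance of order $\eps$. Thus the quadratic law of Taylor and Lighthill characterizes Newtonian fluids. The proof uses no regularity theory. We show that if one component of the swimming velocity of one body is linear, then all force-free and torque-free flows outside a ball obey a mean value law. We then violate this law by a boundary layer. For power laws the profile of the layer is supplied by the lemma with which Wolff [Wo] disproved Fatou's theorem for $p$-harmonic functions. We extend that lemma to all the nonlinear laws considered here.

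In section~\ref{rec} we prove a converse of the scallop theorem. If the fluid does not obey a power law, then every body can perform every rigid displacement by a reciprocal stroke, possibly a large one (Theorem~\ref{scallop}).

In section~\ref{homo} we consider power laws with exponent $p\in(1,3)$, $p\ne2$. The efficiency of strokes of vanishing amplitude is then positive for every body, and we determine its supremum over all bodies (Theorem~\ref{eff}). For $p=3/2$ this is about $0.28$, against $0$ in water.

\section{Description of the model}\label{model}
The fluid is specified by the shear stress $\sigma(q)>0$, a smooth function of the shear rate $q>0$. We assume throughout that its local flow index $n$ satisfies
\begin{equation}\label{index}
p_--1\le n(q):=\frac{q\sigma'(q)}{\sigma(q)}\le p_+-1 ,\qquad 1<p_-\le p_+<3 .
\end{equation}
The fluid obeys a {\it power law} if $\sigma(q)=\mu q^{p-1}$, and is {\it Newtonian} if, moreover, $p=2$. The shear-thinning Carreau laws of positive index also satisfy (\ref{index}). The bound $p_+<3$ excludes the analog of the Stokes paradox.

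Put $\Phi(q)=\int_0^q\sigma$, so that $p_-\Phi\le q\sigma\le p_+\Phi$. For symmetric matrices let $A:B=\frac12{\rm tr}(AB)$ and $|A|^2=A:A$. For matrices and vectors let $S(A)=\sigma(|A|)A/|A|$, with $S(0)=0$. Writing $Dw=\nabla w+\nabla w^T$, the velocity of the fluid satisfies
$$\dv S(Dw)=\nabla\pi ,\qquad \dv w=0 .$$

A {\it test field} is a smooth, compactly supported, divergence-free field on $\R^3$. Let $X$ be the completion of the test fields in the Orlicz norm $\|\nabla w\|_{L^\Phi}$. It is reflexive, and $\|Dw\|_{L^\Phi}$ is an equivalent norm by Korn's inequality [BD]. Since $w=\Delta^{-1}\dv Dw$ and $L^\Phi\subset L^{p_-}+L^{p_+}$,
\begin{equation}\label{sob}
X\subset L^{p_-^*}+L^{p_+^*},\qquad p^*:=3p/(3-p) .
\end{equation}
The functional $J(w)=\int_{\R^3}\Phi(|Dw|)$ is continuous, coercive, strictly convex and G\^ateaux differentiable on $X$.

A {\it body} $K$ is the closure of a nonempty, bounded, smooth open set, such that the complement $K^c$ is connected. It may have several components, which are then linked by immaterial rods. We identify the Lie algebra $\se$ of the group $SE(3)$ of rigid displacements with the fields $\xi(x)=a+\omega\times x$, and set
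$$Y_K=\{\varphi\in X\ ;\ \varphi=\xi\hbox{ on }K\hbox{ for some }\xi\in\se\} .$$

\begin{definition}
A flow $w\in X$ is {\em free outside $K$} if $\int_{K^c}S(Dw):D\varphi=0$ for all $\varphi\in Y_K$. Given $g\in X$, let $w_g$ be the minimizer of $J$ on $g+Y_K$. The {\em swimming velocity} $u_K(g)\in\se$ is defined by $w_g=g+u_K(g)$ on $K$.
\end{definition}

A free flow is a weak solution in $K^c$ which exerts no net force or torque on $K$, and $w_g$ is the unique free flow in $g+Y_K$. Put $E_K(g)=\int_{K^c}\Phi(|Dw_g|)$. The dissipated power $\int_{K^c}S(Dw_g):Dw_g$ is at most $p_+E_K(g)$, and equals $pE_K(g)$ for a power law.

\begin{lemma}\label{basic}
\begin{description}
\item{a)} $u_K$ is odd. It is homogeneous of degree one for a power law, and linear for a Newtonian fluid.
\item{b)} If $g=\xi\in\se$ on $K$, then $u_K(g)=-\xi$. If $g$ is free outside $K$, or vanishes near $\partial K$, then $u_K(g)=0$.
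\item{c)} If $w$ is free outside $K$, $Q\in O(3)$ and $s>0$, then $s^{-1}Qw(sQ^T(x-a))$ is free outside every body containing $a+s^{-1}QK$.
\end{description}
\end{lemma}
\begin{proof}
Parts (a) and (b) follow from the uniqueness of $w_g$. Note that $w_g=0$ if $g\in Y_K$, and $w_g=g1_K$ if $g$ vanishes near $\partial K$. For (c), the change of variables only rotates $Dw$, and $Y_K$ decreases as $K$ increases.
\end{proof}

\begin{lemma}\label{cont}
Let $\Theta_j$ be smooth volume-preserving diffeomorphisms, equal to the identity outside a fixed ball and converging to it in $C^2$. Let $K_j=\Theta_j(K)$. Then each $\varphi\in Y_K$ is a limit in $X$ of fields $\varphi_j\in Y_{K_j}$. If $g_j\to g$ in $X$, then $u_{K_j}(g_j)\to u_K(g)$ and $E_{K_j}(g_j)\to E_K(g)$.
\end{lemma}
\begin{proof}
Write $\varphi=\varphi_0+z$, where $\varphi_0$ is a test field which is rigid on a large ball and $z=0$ on $K$. The field $z_j=(\nabla\Theta_j\,z)\circ\Theta_j^{-1}$ is divergence-free and vanishes on $K_j$. The operators $z\mapsto z_j$ are uniformly bounded on $X$ and converge to the identity on test fields. So $\varphi_0+z_j\to\varphi$.

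It follows that the minimizers $w_j$ on $g_j+Y_{K_j}$ satisfy $\limsup J(w_j)\le J(w_g)$. Their weak cluster points lie in $g+Y_K$, because each compact subset of the interior of $K$ is eventually in $K_j$. By lower semicontinuity and uniqueness, $w_j\rightharpoonup w_g$ and $J(w_j)\to J(w_g)$. Both limits in the statement follow.
\end{proof}

A {\it deformation} is a continuous, piecewise smooth family $\Theta_t$, $0\le t\le T$, of smooth volume-preserving diffeomorphisms of $\R^3$, equal to the identity outside some ball, with $\Theta_0=\id$. It is a {\it stroke} if $\Theta_T=\id$. At time $t$ the swimmer occupies $h_t\Theta_t(K)$, where $h_t\in SE(3)$ solves
\begin{equation}\label{ode}
h_t^{-1}\dot h_t=u_{\Theta_t(K)}\big(\dot\Theta_t\circ\Theta_t^{-1}\big),\qquad h_0=\id .
\end{equation}
The {\it displacement} is $h_T$, and the {\it energy} is the integral of the dissipated power over $[0,T]$. A sequence of strokes $\Theta^j$ is {\it vanishing} if they have a common duration, equal the identity outside a common ball, and $\sup_t\|\Theta^j_t-\id\|_{C^2}\to0$.

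\begin{definition}
A body is {\em mobilized} if some vanishing sequence of strokes with bounded energies has displacements which do not tend to the identity. It is {\em fully mobilized} if, for every $h\in SE(3)$, there is a vanishing sequence of strokes with bounded energies whose displacements all equal $h$.
\end{definition}

\begin{definition}
A stroke is {\em reciprocal} if it consists of a deformation followed by the time reversal of a reparametrization of that deformation.
\end{definition}

We shall answer three questions.
\begin{description}
\item{i)} Which bodies are mobilized, and in which fluids?
\item{ii)} In which fluids can a reciprocal stroke move a body?
\item{iii)} How efficient can a vanishing sequence be when the dissipation is homogeneous?
\end{description}

For a power law we shall also use three standard facts. First, $X$ consists of all divergence-free $w\in L^{p^*}$ with $\nabla w\in L^p$. Second, the test fields vanishing on $K$ are dense among the elements of $X$ vanishing on $K$. For these see [G, Chapter III]. Third,
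\begin{equation}\label{korn}
\|\nabla v\|_{L^p(K^c)}\le C\|Dv\|_{L^p(K^c)}\qquad\hbox{if } v\in L^{p^*}(K^c),\ \nabla v\in L^p(K^c).
\end{equation}
To obtain (\ref{korn}), apply Korn's inequality modulo a rigid field in a large ball minus $K$, extend $v$ into $K$, and apply Korn's inequality in $\R^3$.

\section{Mobility}\label{mob}
\subsection{Main result}
\begin{theorem}\label{main}
Assume (\ref{index}). If the fluid is not Newtonian, then every body is fully mobilized, by strokes taken from a twelve-parameter family of diffeomorphisms which depends only on the body and the fluid. If the fluid is Newtonian, then no body is mobilized.
\end{theorem}

\noindent{\bf Remark:} The Newtonian statement is a form of the classical law. In the other case, the proof shows that two shape parameters suffice for mobility, as with three particles in [W]. Our strokes have bounded velocities and shear rates, so their frequency grows as their amplitude shrinks. For a power law they can be slowed down at will without changing the displacement.

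\medskip
The main step is the following.
\begin{proposition}\label{nonlin}
If the fluid is not Newtonian, $K$ is a body and $\lambda\neq0$ is a linear functional on $\se$, then $\lambda\circ u_K$ is not linear.
\end{proposition}

\subsection{A mean value law}
Let $B$ be the closed unit ball. For $w\in X$, the mean angular velocity of the sphere of radius $r$ about the third axis is
$$\Omega_w(r)=\frac{3}{8\pi r^4}\int_{|x|=r}w\cdot(\e_3\times x) .$$
It is locally absolutely continuous on $(0,\infty)$. In spherical coordinates $(r,\vartheta,\phi)$ we have $(Dw)_{r\phi}=r\partial_r(w_\phi/r)+(r\sin\vartheta)^{-1}\partial_\phi w_r$. Hence
\begin{equation}\label{omega}
\Omega_w'(r)=\frac3{8\pi r^3}\int_{|x|=r}(Dw)_{r\phi}\sin\vartheta .
\end{equation}

\begin{lemma}\label{mean}
Suppose that, for some body $K$, a continuous linear functional $\ell\ne0$ on $X$ annihilates all flows free outside $K$ and all fields vanishing near $\partial K$. Then $r^3\Omega_w(r)$ is constant on $(1,\infty)$ for every $w$ which is free outside $B$.
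\end{lemma}

\noindent{\bf Remark:} The repeated use of the Laplacian below recalls M.~Riesz's uniqueness argument for potentials [R]. The last step is Helgason's proof of the support theorem for spherical means [H, Chapter I].

\begin{proof}
Test fields are curls of compactly supported fields. So there is a unit vector $\e$ for which the distribution $\Lambda(f)=\ell(\curl(f\e))$ is not zero. Its support lies in $\partial K$. In this proof $a$ is an interior point of $K$, $d(a)={\rm dist}(a,K^c)$, $s>1/d(a)$ and $r=|x-a|$.

{\it Step 1.} With $dQ$ the Haar probability measure, let
$$M(x)=3\int_{O(3)}\det Q\ \big(Qw(Q^Tx)\big)\otimes Q\e_3\ dQ .$$
Then $M(Qx)=\det Q\ QM(x)Q^T$. Taking $Q$ in the stabilizer of $x$, we see that $M(x)$ is a radial function times the map $v\mapsto v\times x$. Computing $\sum_iM(x)\e_i\cdot(\e_i\times x)$ identifies this function as $\Omega_w(|x|)$. Thus, by Lemma~\ref{basic}(c), the field $\Omega_w(sr)\,\e\times(x-a)$ is a superposition of flows free outside $K$, and $\ell$ annihilates it.

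The same is true with $\Omega_w$ replaced by the smooth function $\Omega(t)=\int\Omega_w(t\tau)\kappa(\tau)d\tau$, where $\kappa\in C_c^\infty(1,2)$. Put
$$G(t)=t\int_1^t\tau\Omega(\tau)\,d\tau ,\qquad\hbox{so that}\quad tG''=(t^3\Omega)' .$$
Near $\partial K$ we have $\curl(r^{-1}G(sr)\e)=-s^3\Omega(sr)\,\e\times(x-a)$. Therefore
\begin{equation}\label{ann}
\Lambda\big(r^{-1}G(sr)\big)=0 .
\end{equation}
By (\ref{sob}), the mean of $|w|$ over $\{t<|x|<2t\}$ tends to zero as $t\to\infty$. Hence $t^k\Omega^{(k)}(t)=o(1/t)$ and $t^kG^{(k)}(t)=o(t^2)$ for all $k\ge0$.

{\it Step 2.} Apply the Laplacian in $a$ to (\ref{ann}), $j$ times. This gives $\Lambda(r^{-1}G^{(2j)}(sr))=0$. The left side is the derivative of order $2j$ of
$$m_j(s):=\Lambda\big(r^{-1-2j}G(sr)\big) .$$
So $m_j$ is a polynomial. Since $m_j(s)=o(s^2)$ as $s\to\infty$, we get $0=m_j''(s)=\Lambda(r^{1-2j}G''(sr))$ for all $j\ge0$. By the Weierstrass theorem, the functions $r^{1-2j}$ span a dense subspace of $C^k$ on each compact subinterval of $(0,\infty)$, for every $k$. Hence
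\begin{equation}\label{ann2}
\Lambda\big(f(r)G''(sr)\big)=0\qquad\hbox{for all }f\in C^\infty(0,\infty).
\end{equation}

{\it Step 3.} Suppose that $G''(t_0)\neq0$ for some $t_0>1$. Each radius smaller than $t_0d(a)$ equals $t_0/s$ for an admissible $s$. By (\ref{ann2}) and a partition of unity,
\begin{equation}\label{ann3}
\Lambda\big(f(|x-a|^2)\big)=0\qquad\hbox{if } f\in C^\infty(\R),\ \ \sup({\rm supp}f)<t_0^2d(a)^2 .
\end{equation}
Apply this to $-\int_t^\infty f$ and differentiate in $a_i$. We find that $x_i\Lambda$ satisfies (\ref{ann3}) as well. By induction so does every polynomial multiple of $\Lambda$. Thus $f(|x-a|^2)\Lambda=0$, and $\Lambda$ vanishes in the open ball of center $a$ and radius $t_0d(a)$. These balls cover $\partial K$, since $K$ has an interior tangent ball at each boundary point. This contradicts $\Lambda\ne0$.

So $t^3\Omega(t)$ is constant for $t>1$. Now let $\kappa$ concentrate at $1$.
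\end{proof}

\subsection{A sheet which swims sideways}
A flow of the form $(0,0,V(x,y))$, with constant pressure, satisfies the equations of the fluid if
\begin{equation}\label{plane}
\dv S(\nabla V)=0 .
\end{equation}
For power laws the next lemma is due to Wolff [Wo] when $p>2$ and to Lewis [Le] when $p<2$; see also [ALV]. We follow Wolff's plan of perturbing a decaying periodic solution. We carry it out in the hodograph plane, where the equation is linear and no homogeneity is needed.

\begin{lemma}\label{wolff}
If the fluid is not Newtonian, then (\ref{plane}) has a smooth solution in $\{y\ge0\}$ which is $2\pi$-periodic in $x$ and satisfies
$$\nabla V\ne0,\qquad |V|+|\nabla V|\le Ce^{-y/2},\qquad\int_0^{2\pi}V(x,0)\,dx\neq0 .$$
\end{lemma}
\begin{proof}
{\it The hodograph equation.} Let $q>0$ and $\theta\in\R$. Suppose that $\chi(q,\theta)$ solves
\begin{equation}\label{hod}
\chi_{qq}+n(q)\big(q^{-1}\chi_q+q^{-2}\chi_{\theta\theta}\big)=0 ,
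\end{equation}
and that its gradient $\Pi=\nabla\chi$ with respect to $(q\cos\theta,q\sin\theta)$ is a diffeomorphism. Define the Legendre transform $V$ by $V\circ\Pi=q\chi_q-\chi$. Then $(\nabla V)\circ\Pi=(q\cos\theta,q\sin\theta)$, and the Hessians of $V$ and $\chi$ are inverse to each other. In the polar frame, (\ref{plane}) reads $nV_{11}+V_{22}=0$, which is (\ref{hod}).

{\it An explicit solution.} Put
$$b(q)=2-\frac{2\Phi(q)}{q\sigma(q)},\qquad\beta=b-1,\qquad\gamma(q)=\int_1^q\frac{b(s)}s\,ds .$$
The values of $b$ lie in a compact subset of $(0,2)$, and $qb'+b=n(2-b)$. Moreover, $\beta\equiv0$ only for a Newtonian fluid. For $\chi_0=q(\theta\cos\theta+\gamma(q)\sin\theta)$ we compute
\begin{equation}\label{Pi}
\Pi_0=(x,y)=\big(\theta+\beta\sin\theta\cos\theta,\ \ \gamma+1+\beta\sin^2\theta\big)
\end{equation}
and, in the polar frame,
$$q\nabla^2\chi_0=\begin{pmatrix}n(2-b)\sin\theta&b\cos\theta\\ b\cos\theta&-(2-b)\sin\theta\end{pmatrix} .$$
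Thus $\chi_0$ solves (\ref{hod}). This matrix represents the differential of $\Pi_0$ in the variables $(\log q,\theta)\in\R^2$. It is bounded, and minus its determinant equals
\begin{equation}\label{mono}
n(2-b)^2\sin^2\theta+b^2\cos^2\theta\ge c>0 .
\end{equation}
Note also that $q\,\partial_qy=n(2-b)\sin^2\theta+b\cos^2\theta\ge c$.

Fix $q_*$ with $\beta_*:=\beta(q_*)\ne0$, and let $y_*=\gamma(q_*)+1+\beta_*/2$.

{\it The perturbation.} The function $f(q)\cos2\theta$ solves (\ref{hod}) if $k=qf'/f$ satisfies $qk'=k-k^2+n(4-k)$. The interval $[1,4]$ is forward invariant for this equation. Letting the initial point tend to $q=0$, we obtain a solution on $(0,\infty)$ with values in $[1,4]$. The corresponding $f$ is positive and strictly increasing, and $f+qf'+q^2|f''|=O(q)$ as $q\to0$.

Choose $q_1$ so that $y>y_*+1$ in (\ref{Pi}) whenever $q\ge q_1$. Let $\zeta(q)$ be smooth, equal to $1$ for $q\le q_1$ and to $0$ for large $q$. Set $\chi_\delta=\chi_0+\delta\zeta f\cos2\theta$. Its gradient $\Pi_\delta$ is uniformly $O(\delta)$-close to $\Pi_0$ in $C^1$, in the variables $(\log q,\theta)$. For small $\delta$ its differential has a bounded inverse by (\ref{mono}). By Hadamard's global inverse theorem, $\Pi_\delta$ is then a diffeomorphism onto $\R^2$. It satisfies $\Pi_\delta(q,\theta+2\pi)=\Pi_\delta(q,\theta)+(2\pi,0)$.

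The Legendre transform $V_\delta$ solves (\ref{plane}) in $\{y\le y_*\}$, because $q<q_1$ there. In that half-plane
$$V_\delta\circ\Pi_\delta=qb\sin\theta+\delta(qf'-f)\cos2\theta ,\qquad y=\gamma(q)+O(1).$$
So $V_\delta$ is periodic and $|V_\delta|+|\nabla V_\delta|\le Cq\le Ce^{y/2}$. Also $(\partial_\delta V_\delta)\circ\Pi_\delta=-f(q)\cos2\theta$. It remains to show that
$$I:=\int f(q)\cos2\theta\,dx\neq0 ,$$
where the integral is over one period of the line $y=y_*$, with $\delta=0$. For then $V(x,y)=V_\delta(x,y_*-y)$ has all the required properties for some small $\delta$.

{\it The sign of $I$.} Since $\partial_qy>0$, the line is the image of a graph $q=q(\theta)$. The map $\theta\mapsto x$ along it is injective and gains $2\pi$ per period, so it is increasing. By (\ref{Pi}), $y(q_*,\theta)-y_*=-\frac12\beta_*\cos2\theta$. Hence $q(\theta)-q_*$ has the sign of $\beta_*\cos2\theta$.

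If $\beta$ vanished at some $q(\theta_0)$, then (\ref{Pi}) would give $q(\theta)\equiv q(\theta_0)$, which is false. So $\beta(q(\theta))$ always has the sign of $\beta_*$. Integrating by parts in (\ref{Pi}) gives $\int\cos2\theta\,dx=\int\beta\sin^22\theta\,d\theta$, whence
$$I=\int\big(f(q)-f(q_*)\big)\cos2\theta\,dx+f(q_*)\int_0^{2\pi}\beta(q(\theta))\sin^22\theta\,d\theta .$$
Both terms have the sign of $\beta_*$.
\end{proof}

We now wrap this sheet around a ball.

\begin{lemma}\label{wrap}
If the fluid is not Newtonian, there is a flow $w$, free outside $B$, for which $r^3\Omega_w(r)$ is not constant on $(1,\infty)$.
\end{lemma}
\begin{proof}
Take $V$ from Lemma~\ref{wolff}, and let $\overline V(y)$ be its mean in $x$. Write $S(\nabla V)=(S_1,S_2)$ and $V^*=-\int_y^\infty S_1\,dy'$. Then $S(\nabla V)=(V^*_y,-V^*_x)$. The function $V^*$ is periodic in $x$, and it decays exponentially together with its gradient.

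{\it An approximate flow and its stress.} Let $\eps\to0$ and $\rho=r\sin\vartheta$. Let $\zeta=\zeta_1(\vartheta)\zeta_2(r)$, where $\zeta_2$ is a fixed cutoff equal to $1$ near $r=1$. The cutoff $\zeta_1$ equals $1$ on $[\pi/3,2\pi/3]$, vanishes at distance $\sqrt\eps$ from this interval, and satisfies $|\zeta_1'|\le C/\sqrt\eps$. For $r\ge1$ put
$$v=\eps\zeta V\e_\phi ,\qquad U=\eps\rho^2\zeta V^* ,$$
with $V$ and $V^*$ evaluated at $(\vartheta/\eps,(r-1)/\eps)$. Extend $v_\phi$ and $U$ into $B$ as smooth axisymmetric functions vanishing near the axis. Then $v$ is a test field. Define
$$\Sigma=\e_\phi\otimes m+m\otimes\e_\phi ,\qquad m=\rho^{-2}\big(U_r\e_\vartheta-r^{-1}U_\vartheta\e_r\big).$$
In cylindrical coordinates $\dv\Sigma=\rho^{-2}[\partial_\rho(\rho^2m_\rho)+\partial_3(\rho^2m_3)]\e_\phi=0$.

Outside $B$, the quantities $|Dv|$, $|S(Dv)|$ and $|\Sigma|$ are at most $Ce^{-c(r-1)/\eps}$. For fixed $N$, on the set where $\zeta_1=1$ and $1<r<1+N\eps$,
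$$Dv=\e_\phi\otimes m'+m'\otimes\e_\phi+O(\eps),\qquad m'=V_x\e_\vartheta+V_y\e_r ,\qquad m=S(m')+O(\eps).$$
So $\Sigma-S(Dv)\to0$ uniformly on this set. Since $N$ is arbitrary,
\begin{equation}\label{res}
\int_{B^c}|\Sigma-S(Dv)|=o(\eps),\qquad\int_{B^c}\Phi(|Dv|)\le C\eps .
\end{equation}

{\it Comparison with the true flow.} Let $w$ be the free flow in $v+Y_B$, and let $z=w-v$. By minimality, $\int_{B^c}\Phi(|Dw|)\le C\eps$, and so $\int\Phi(|Dz|)\le C\eps$. Since $w$ is free, $\dv\Sigma=0$ and $Dz=0$ in $B$, we have for every $L>0$
$$\int_{B^c}\big(S(Dw)-S(Dv)\big):Dz=\int_{B^c}\big(\Sigma-S(Dv)\big):Dz\le L\,o(\eps)+\frac{CL}{\Phi(L)}\,\eps .$$
Here we split the integral according to whether $|Dz|\le L$. As $L/\Phi(L)\to0$ at infinity, the left side is $o(\eps)$.

By strict monotonicity of $S$ and compactness, $(S(A+Z)-S(A)):Z\ge c_\delta|Z|$ for $|A|\le C$ and $|Z|\ge\delta$, with $c_\delta>0$. So the integral of $|Dz|$ over $\{|Dz|\ge\delta\}$ is $o(\eps)$ for each $\delta>0$. Consequently, for each $N$,
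\begin{equation}\label{layer}
\int_{1<r<1+N\eps}|Dz|=o(\eps).
\end{equation}

{\it Conclusion.} Averaging the periodic factor gives $\Omega_v(1+\eps y)=\eps c_1\overline V(y)+o(\eps)$ with $c_1>0$. Fix $N$ such that $\overline V(N)\neq\overline V(0)$. By (\ref{omega}) and (\ref{layer}), for small $\eps$,
\begin{equation}\label{jump}
|\Omega_w(1+N\eps)-\Omega_w(1)|\ge c\,\eps .
\end{equation}
On the other hand $\int_{1<r<2}|Dw|\to0$, so $\Omega_w(2)-\Omega_w(1)\to0$. If $\Omega_w=c_\eps r^{-3}$ for all small $\eps$, then $c_\eps\to0$ and the left side of (\ref{jump}) is $o(\eps)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{nonlin}]
If $\ell=\lambda\circ u_K$ were linear, it would satisfy the assumptions of Lemma~\ref{mean}, by Lemmas~\ref{basic}(b) and~\ref{cont}. This contradicts Lemma~\ref{wrap}.
\end{proof}

\subsection{Relaxation}
Following [W], we describe a stroke by the distribution of its rate of deformation. A {\it cycle} is a probability measure $\nu=\sum_{k=1}^m\alpha_k\delta_{g_k}$ on the test fields, with $\sum\alpha_kg_k=0$. Its {\it drift} is $\langle u_K\rangle_\nu=\sum\alpha_ku_K(g_k)$.

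Let $G_1,\dots,G_d$ be a basis of the span of the $g_k$. Let $\Theta(y)$, $y\in\R^d$, be the composition of the flows of the $G_i$ for the times $y_i$. Let $y(t)$ be the $1$-periodic polygonal path from $0$ along which $\sum\dot y_iG_i$ equals $g_1,\dots,g_m$ in turn, for the times $\alpha_1,\dots,\alpha_m$. Then
\begin{equation}\label{fast}
\Theta^j_t=\Theta\big(j^{-1}y(jt)\big),\qquad0\le t\le1 ,
\end{equation}
is a vanishing sequence of strokes.

\begin{lemma}\label{aver}
For the strokes (\ref{fast}), $h^j_t\to\exp(t\langle u_K\rangle_\nu)$ and the energies are bounded. Both statements are uniform in $t$ and, for fixed $g_k$, in the weights. For a power law the energies converge to $p\sum\alpha_kE_K(g_k)$.
\end{lemma}
\begin{proof}
On the $k$-th leg of each period, Lemma~\ref{cont} shows that the swimming velocity is $u_K(g_k)+o(1)$ and that $E$ equals $E_K(g_k)+o(1)$, uniformly. So each of the $j$ periods multiplies $h$ by $\id+j^{-1}\langle u_K\rangle_\nu+o(1/j)$.
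\end{proof}

In the other direction, power laws allow us to pass to the limit in an arbitrary vanishing sequence.

\begin{lemma}\label{compact}
Let $\sigma(q)=q^{p-1}$, and let $\Theta^j$ be a vanishing sequence with bounded energies and free flows $w^j_t$. Put $A^j_t=(Dw^j_t)\circ\Theta^j_t$, so that the energy is $\int_0^T\!\int_{K^c}|A^j|^p$. Along a subsequence, $h^j$ converges uniformly to an absolutely continuous $h$, and $A^j\rightharpoonup Dv$ in $L^p((0,T)\times K^c)$. For a.e.\ $t$, the field $v_t$ lies in $Y_K$ and equals $h_t^{-1}\dot h_t$ on $K$. Moreover,
\begin{equation}\label{orth}
\int_0^T\Big|\int_{K^c}S(A^j_t):D\varphi\Big|\,dt\to0\qquad\hbox{for each }\varphi\in Y_K .
\end{equation}
\end{lemma}
\begin{proof}
The fields $v^j_t=w^j_t\circ\Theta^j_t$ satisfy $|Dv^j-A^j|+|\dv v^j|\le o(1)|\nabla v^j|$. By (\ref{korn}), $\nabla v^j$ is bounded in $L^p((0,T)\times K^c)$. A subsequence of $v^j$ therefore converges weakly to a divergence-free $v$, and $A^j\rightharpoonup Dv$.

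Let $Q^j_t$ be the rotation part of $h^j_t$. By (\ref{ode}),
$$h^j_t\Theta^j_t(x)=x+\int_0^tQ^j_sv^j_s(x)\,ds ,\qquad x\in\partial K .$$
By the trace theorem the right side is equicontinuous in $t$, with values in $L^p(\partial K)$. The left side is $h^j_t(x)+o(1)$. Since an affine map is determined by its restriction to $\partial K$, a further subsequence of $h^j$ converges uniformly. In the limit $h_t(x)=x+\int_0^tQ_sv_s(x)ds$, that is, $v_t=h_t^{-1}\dot h_t$ on $\partial K$. Extending $v_t$ by this rigid field gives an element of $Y_K$.

Finally, Lemma~\ref{cont} provides $\varphi^j_t\in Y_{\Theta^j_t(K)}$ such that $(D\varphi^j_t)\circ\Theta^j_t\to D\varphi$ in $L^p$, uniformly in $t$. Testing the free flow $w^j_t$ with $\varphi^j_t$ gives (\ref{orth}).
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
Let the fluid be non-Newtonian, and consider the cycles $\frac13(\delta_g+\delta_{g'}+\delta_{-g-g'})$. If $\lambda$ annihilates all their drifts, then $\lambda\circ u_K$ is additive on test fields. Being continuous, it is linear on $X$, so $\lambda=0$ by Proposition~\ref{nonlin}. Hence six such cycles $\nu_1,\dots,\nu_6$ have drifts $\xi_1,\dots,\xi_6$ which form a basis of $\se$. Their atoms span a space of dimension at most twelve.

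Let $\check\nu_i$ be the image of $\nu_i$ under $g\mapsto-g$. For $c\in[-1,1]^6$ the cycle
\begin{equation}\label{nuc}
\nu_c=\frac1{12}\sum_{i=1}^6\big[(1+c_i)\nu_i+(1-c_i)\check\nu_i\big]
\end{equation}
has drift $\frac16\sum c_i\xi_i$. The displacement of the corresponding stroke (\ref{fast}) is continuous in $c$, by Lemma~\ref{cont}. By Lemma~\ref{aver} it converges uniformly to $\exp(\frac16\sum c_i\xi_i)$, which is a local homeomorphism at $c=0$. By Brouwer's degree, there is a neighborhood of the identity all of whose elements are attained exactly, for every large $j$. Any $h\in SE(3)$ equals $h_0^{\,T}$ for some $h_0$ in this neighborhood and some positive integer $T$. Repeating $T$ times the strokes which produce $h_0$ proves the first statement.

Let the fluid be Newtonian, say with $\mu=1$. In Lemma~\ref{compact} the map $S$ is now linear, so (\ref{orth}) passes to the weak limit. For a.e.\ $t$ we get $\int Dv_t:D\varphi=0$ for all $\varphi$ in the separable space $Y_K$. Taking $\varphi=v_t$ gives $v_t=0$, so $h_t\equiv\id$. This applies to every subsequence, and the displacements tend to the identity. \qed

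\section{Reciprocal strokes}\label{rec}
\subsection{Main result}
\begin{theorem}\label{scallop}
Assume (\ref{index}), and let $K$ be any body.
\begin{description}
\item{a)} If the fluid obeys a power law, the displacement of every reciprocal stroke is the identity.
\item{b)} If it does not, every element of $SE(3)$ is the displacement of a reciprocal stroke.
\item{c)} If the fluid is not Newtonian and the viscosity $\sigma(q)/q$ has a finite positive limit as $q\to0$, then $K$ is fully mobilized by successions of reciprocal strokes.
\end{description}
\end{theorem}

\noindent{\bf Remark:} Part (a) is Purcell's argument, which needs only Lemma~\ref{basic}(a). Part (c) covers the Carreau fluids.

\subsection{A twisted rod}
We turn the body into a Couette viscometer. Recovering the flow curve from a cylinder rotating in an infinite fluid is classical [KM].

\begin{lemma}\label{rod}
If the fluid does not obey a power law, then $K$ can be deformed into a body $K'$ for which $u_{K'}(ag)$ and $au_{K'}(g)$ have different angular velocities, for some test field $g$ and some $a>0$.
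\end{lemma}
\begin{proof}
Any smooth isotopy of bodies which preserves the volume of each component is induced by a deformation. Indeed, its normal velocity has zero mean on each boundary component, so it is the normal component of a compactly supported curl. From the highest point of $K$ pull out a thin vertical finger with a cylindrical middle part, and compensate the volume elsewhere on the same component. Up to a translation and a dilation, we obtain a body $K_1$ with
$$K_1\cap\{|x_3|\le1\}=\{\rho\le1,\ |x_3|\le1\},$$
where $\rho$ is the distance to the third axis. The stretched body $K_L={\rm diag}(1,1,L)K_1$ is also a deformation of $K$, up to a translation and a dilation. By Lemma~\ref{basic}(c) it suffices to find $g$ and $a$ for some $K_L$.

Define
$$W(\omega)=\min\Big\{\int_1^\infty\Phi(\rho|\psi'|)\,2\pi\rho\,d\rho\ ;\ \psi(1)=\omega,\ \psi(\infty)=0\Big\}.$$
The minimizer satisfies $\sigma(\rho|\psi'|)=c\rho^{-2}$. Hence $W$ is even, $C^1$ and strictly convex, and for $\omega>0$
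\begin{equation}\label{couette}
W'(\omega)=2\pi c,\qquad\omega=\frac12\int_0^c\sigma^{-1}(s)\frac{ds}s .
\end{equation}

Given $\psi_0\in C_c^\infty(-1,1)$, let $g$ be a test field equal to $\psi_0(x_3/L)\,\e_3\times x$ on $K_L$. Let $\omega_L(\psi_0)$ be the third component of the angular velocity of $u_{K_L}(g)$, and let $I(\omega)=\int_{-1}^1W(\psi_0(z)+\omega)dz$. We claim that, for all $\omega\in\R$,
\begin{equation}\label{sand}
I(\omega_L)\le L^{-1}E_{K_L}(g),\qquad\limsup_{L\to\infty}L^{-1}E_{K_L}(g)\le I(\omega)+C\Phi(|\omega|).
\end{equation}

For the first inequality, let $\psi(\rho,x_3)$ be the mean of $(w_g)_\phi/\rho$ over a horizontal circle. Then $\rho\,\partial_\rho\psi$ is the mean of $(Dw_g)_{\rho\phi}$. For a.e.\ $|x_3|<L$, the function $\psi$ equals $\psi_0(x_3/L)+\omega_L$ at $\rho=1$. It has a limit as $\rho\to\infty$ because the energy is finite, and the limit is zero by (\ref{sob}). Jensen's inequality gives the claim.

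For the second, use the competitor $\psi(\rho,x_3/L)\,\e_3\times x$, where $\psi(\rho,z)$ is Lipschitz, compactly supported and equal to $\psi_0(z)+\omega$ on $K_1$. The value of $J$, divided by $L$, tends to $\iint\Phi(\rho|\partial_\rho\psi|)2\pi\rho\,d\rho\,dz$. Take $\psi=\zeta(z)\psi_1+(1-\zeta(z))\omega\psi_2$. Here $\zeta\in C_c^\infty(-1,1)$ is a cutoff equal to $1$ on the support of $\psi_0$, and $\psi_2$ is a fixed cutoff equal to $1$ on $K_1$. The profile $\psi_1(\cdot,z)$ is constant for $\rho\le1$ and nearly optimal for $W(\psi_0(z)+\omega)$; it is obtained by linear interpolation between finitely many compactly supported profiles. Convexity now gives (\ref{sand}).

Since $I$ is strictly convex and $\Phi(|\omega|)=o(\omega)$, (\ref{sand}) shows that
$$\lim_{L\to\infty}\omega_L(\psi_0)=0\quad\Longleftrightarrow\quad I'(0)=\int W'(\psi_0)\,dz=0 .$$
Suppose the lemma fails. Then $\omega_L(a\psi_0)=a\omega_L(\psi_0)$, so $\int W'(\psi_0)=0$ implies $\int W'(a\psi_0)=0$ for all $a>0$. Any two nonzero, nonnegative bump functions can be compressed and translated so that they have disjoint supports in $(-1,1)$ and the same value of $\int W'(\cdot)$. Taking their difference as $\psi_0$, we find that $\int W'(a\psi)/\int W'(\psi)$ is the same for all such bumps $\psi$. Approximating multiples of an indicator function, we see that $W'(a\omega)/W'(\omega)$ does not depend on $\omega>0$. So $W'$ is a multiple of a power. By (\ref{couette}) so is $\sigma$, a contradiction.
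\end{proof}

\subsection{Proof of Theorem~\ref{scallop}}
Write $h(\Theta)$ for the displacement of a deformation $\Theta$. Since $u$ is odd, time reversal inverts it. Hence the set $H$ of displacements of reciprocal strokes consists of the elements $h(\Theta)h(\Theta')^{-1}$, where $\Theta'$ is a reparametrization of $\Theta$. For a power law, (\ref{ode}) is invariant under reparametrization. This proves (a).

For (b), we may assume that $\Theta$ and $\Theta'$ are strokes, by appending the same return path to both. The pairs $(h(\Theta),h(\Theta'))$ then form a subgroup $\Gamma$ of $SE(3)\times SE(3)$. It contains the diagonal by Theorem~\ref{main}. Therefore $H=\{h\,;\,(h,\id)\in\Gamma\}$ is a normal subgroup of $SE(3)$.

Deform $K$ into the body $K'$ of Lemma~\ref{rod}. Continue either with the flow of $g$ for a time $a\tau$, or with the flow of $ag$ for a time $\tau$. These are two parametrizations of one deformation. The last parts contribute $\id+\tau au_{K'}(g)+o(\tau)$ and $\id+\tau u_{K'}(ag)+o(\tau)$. So $H$ contains an element with a nontrivial rotation part. Its commutators with translations include a nonzero translation, and so, by normality, $H$ contains all translations. Since $SO(3)$ is simple, $H=SE(3)$.

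For (c), let $\mu$ be the limiting viscosity and $g$ a test field. The field $v_a=w_{ag}/a$ minimizes $\int\Phi_a(|Dv|)$ on $g+Y_K$, where $\Phi_a(q)=a^{-2}\Phi(aq)$. As $a\to0$, $\Phi_a(q)\to\mu q^2/2$ locally uniformly, and $\Phi_a(q)\ge c\min(q^2,q^{p_-})$. So $Dv_a$ is bounded in $L^2+L^{p_-}$. Since $v_a=\Delta^{-1}\dv Dv_a$, a subsequence converges weakly to a field $v=\Delta^{-1}\dv Dv$, and $v-g$ is rigid on $K$. Lower semicontinuity gives $\int|Dv|^2\le\int|Dv'|^2$ for each test field $v'\in g+Y_K$. By density, $v$ is the Newtonian free flow. Thus $u_K(ag)/a$ converges to a linear function of $g$.

The two-point cycle $(a\delta_g+\delta_{-ag})/(1+a)$ has drift $(au_K(g)-u_K(ag))/(1+a)$. If $\lambda$ annihilates all these drifts, the limit just computed shows that $\lambda\circ u_K$ is linear, so $\lambda=0$. We may therefore use six two-point cycles in (\ref{nuc}). If the two legs of each are performed consecutively, (\ref{fast}) is a succession of reciprocal strokes. \qed

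\section{Homogeneous dissipation}\label{homo}
Let now $\sigma(q)=q^{p-1}$, $1<p<3$. The power needed to tow $K$ with the velocity $\xi\in\se$, $\xi\neq0$, is
\begin{equation}\label{tow}
R_K(\xi)=\min\Big\{\int_{K^c}|D\varphi|^p\ ;\ \varphi\in X,\ \varphi=\xi\hbox{ on }K\Big\}>0 .
\end{equation}
As in [Li] and [W], efficiency compares towing with swimming.

\begin{definition}
The efficiency $e_K(\xi)$ is the supremum of $R_K(\xi)/\liminf{\cal E}_j$ over all vanishing sequences of duration $1$, with energies ${\cal E}_j$, for which $h^j_t\to\exp(t\xi)$ uniformly.
\end{definition}

\subsection{Main result}
\begin{theorem}\label{eff}
Let $1<p<3$, $p\neq2$. For every body $K$ and every $\xi\ne0$,
$$0<e_K(\xi)\le\overline e_p:=\max_{0<t<1}\frac{|t^{p-1}-t|^p}{t^{p-1}(1+t)(1+t^{p-1})^{p-1}}<1 .$$
The supremum of $e_K(\xi)$ over all $K$ and $\xi$ equals $\overline e_p$. It is approached by translations of rows of disjoint balls and, if $p<2$, by translations of connected bodies.
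\end{theorem}

\noindent{\bf Remark:} The quotient above is $|{\mathbb E}Z|^p/{\mathbb E}|Z|^p$ for the random variable $Z$ with values $1$ and $-t$ and with ${\mathbb E}|Z|^{p-2}Z=0$. It is less than $1$ by Jensen's inequality and tends to $0$ at both ends of $(0,1)$, so $\overline e_p<1$. This scalar extremal problem arises in the work of Egorov and Zakharova on vibration-driven robots [EZ], and no novelty is claimed for its solution. The content of the theorem is that the same constant governs the fluid problem, for all shapes and all vanishing sequences of strokes.

\begin{lemma}\label{point}
Let $M=\frac{p-1}p\,\overline e_p^{\,1/(p-1)}$. There is $\kappa\in\R$ such that, for all symmetric matrices $A$ and $A'$,
$$S(A'):A-\kappa\,S(A):A'\le\frac1p|A|^p+M|A'|^p .$$
\end{lemma}
\begin{proof}
Put $k(z)=z-|z|^p/p-M$. Given $z_1,z_2>0$, let $Z$ take the values $z_1$ and $-z_2$ with probabilities proportional to $z_1^{1-p}$ and $z_2^{1-p}$. By the remark, $|{\mathbb E}Z|^p\le\overline e_p\,{\mathbb E}|Z|^p$. Young's inequality then gives ${\mathbb E}k(Z)\le0$, that is,
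$$z_1^{1-p}k(z_1)\le-z_2^{1-p}k(-z_2).$$
Choose $\kappa$ between the supremum of the left side and the infimum of the right side. Then $k(z)\le\kappa|z|^{p-2}z$ on $\R$, which is the claim for $A=zA'$. For given $|A|$ and $|A'|$ the claim is affine in $A:A'$, so the general case follows.
\end{proof}

\subsection{Proof of Theorem~\ref{eff}}
The drifts of the cycles (\ref{nuc}) fill a neighborhood of $0$. By homogeneity every $\xi$ is the drift of a cycle, so $e_K(\xi)>0$ by Lemma~\ref{aver}.

For the upper bound, take an admissible sequence whose energies tend to ${\cal E}<\infty$. Let $\varphi$ be the minimizer in (\ref{tow}) and $R=R_K(\xi)$. In Lemma~\ref{compact} we have $v_t=\xi=\varphi$ on $K$. The Euler--Lagrange equation of $\varphi$ thus gives $\int S(D\varphi):Dv_t=R$. Apply Lemma~\ref{point} with $A=cA^j$, $c>0$, and $A'=D\varphi$. Integrate over $(0,1)\times K^c$ and let $j\to\infty$. The term with $\kappa$ disappears by (\ref{orth}), and we obtain
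$$cR\le c^p{\cal E}/p+MR\qquad\hbox{for all }c>0 .$$
Optimizing in $c$ gives $R/{\cal E}\le\overline e_p$.

For sharpness, let $K$ consist of $N$ unit balls centered at $kL\e_3$, $1\le k\le N$. Choose test fields $g_y$, linear in $y\in\R^N$ and equal to $y_k\e_3$ on the $k$-th ball. We take them symmetric under the rotations and reflections which fix the third axis. With ${\bf 1}=(1,\dots,1)$, we also arrange that $g_{\bf 1}=\e_3$ on a ball containing $K$. Let $F_L(y)$ be the minimum of $\int_{K^c}|Dw|^p$ over $w\in X$ with $w=g_y$ on $K$. Then
\begin{equation}\label{dilute}
\lim_{L\to\infty}F_L(y)=R_B(\e_3)\sum_{k=1}^N|y_k|^p .
\end{equation}
Indeed, the upper bound follows by adding translates of compactly supported, nearly optimal fields for a single ball. The lower bound follows by taking weak limits around each ball and using lower semicontinuity on large disjoint neighborhoods. By convexity the limit is locally uniform in $y$. Thus the Lagrangian of [W] is the dilute limit of the fluid problem.

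By symmetry $u_K(g_y)=s\e_3$, where $s$ minimizes $F_L(y+s{\bf1})$. Let $z\in\R^N$ have $m$ entries equal to $1$ and $N-m$ equal to $-t$, where $t^{p-1}=m/(N-m)<1$. Then $\sum|z_k|^{p-2}z_k=0$, and the mean $\overline z$ of the entries is not zero. Consider the cycle which gives equal weights to the fields $g_y$, as $y$ runs over the $N$ cyclic shifts of $z-\overline z{\bf1}$. By (\ref{dilute}), as $L\to\infty$ its drift tends to $\overline z\e_3$. Its limiting energy in Lemma~\ref{aver} tends to $R_B(\e_3)\sum|z_k|^p$, and the towing power tends to $R_B(\e_3)N|\overline z|^p$. The ratio of towing power to energy therefore tends to the quotient in the theorem. The available values of $t$ are dense in $(0,1)$, so the supremum is $\overline e_p$.

Finally, let $p<2$ and fix $L$. Join the balls by smooth axisymmetric necks contained in $\{\rho\le\delta\}$. It suffices to show that the function corresponding to $F_L$ for this connected body tends to $F_L$ as $\delta\to0$. The lower bound holds because $\int|Dg_y|^p$ over the necks is $O(\delta^2)$. For the upper bound, let $w$ be a test field which is nearly optimal for $F_L(y)$. The Poincar\'e homotopy formula along horizontal rays from the axis gives $g_y-w=\curl\Psi$, where $\Psi$ is smooth, is $O(\rho)$, and vanishes on the balls and for large $|x_3|$. Let $\zeta$ be a cutoff equal to $1$ on $[0,1]$. Then $w+\curl(\zeta(\rho/\delta)\Psi)$ equals $g_y$ on the connected body. The $p$-th power of its distance from $w$ in $X$ is $O(\delta^{2-p})$, which tends to zero. \qed

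\begin{center}{\bf References}\end{center}
\begin{description}
\item{[ALV]} Akman, M., Lewis, J. and Vogel, A.: {\it On a theorem of Wolff revisited}, arXiv:2002.04677, 2020.
\item{[BD]} Breit, D. and Diening, L.: {\it Sharp conditions for Korn inequalities in Orlicz spaces}, J. Math. Fluid Mech. {\bf 14}, 2012.
\item{[DZEP]} Datt, C., Zhu, L., Elfring, G.J. and Pak, O.S.: {\it Squirming through shear-thinning fluids}, J. Fluid Mech. {\bf 784}, R1, 2015.
\item{[EZ]} Egorov, A.G. and Zakharova, O.S.: {\it The energy-optimal motion of a vibration-driven robot in a resistive medium}, J. Appl. Math. Mech. {\bf 74}, 2010; {\it The optimal quasi-stationary motion of a vibration-driven robot in a viscous medium}, Russian Math. {\bf 56}, 2012.
\item{[G]} Galdi, G.P.: {\it An Introduction to the Mathematical Theory of the Navier--Stokes Equations. Steady-State Problems}, 2nd ed., Springer, 2011.
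\item{[H]} Helgason, S.: {\it The Radon Transform}, 2nd ed., Birkh\"auser, 1999.
\item{[HI]} Hosaka, Y. and Ishimoto, K.: {\it Swimming formula in a linearly viscous fluid with anisotropic and odd viscosity tensors at low Reynolds number}, arXiv:2611.26049, 2026.
\item{[IY]} Ishimoto, K. and Yamada, M.: {\it A coordinate-based proof of the scallop theorem}, SIAM J. Appl. Math. {\bf 72}, 2012.
\item{[KM]} Krieger, I.M. and Maron, S.H.: {\it Direct determination of the flow curves of non-Newtonian fluids}, J. Appl. Phys. {\bf 23}, 1952.
\item{[KY]} Kobayashi, T. and Yamamoto, R.: {\it Steady motions of single spherical microswimmers in non-Newtonian fluids}, arXiv:2410.08443, 2024.
\item{[Le]} Lewis, J.L.: {\it Note on a theorem of Wolff}, in Holomorphic Functions and Moduli I, MSRI Publ. {\bf 10}, Springer, 1988.
\item{[Li]} Lighthill, M.J.: {\it On the squirming motion of nearly spherical deformable bodies through liquids at very small Reynolds numbers}, Comm. Pure Appl. Math. {\bf 5}, 109--118, 1952.
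\item{[LM]} Loh\'eac, J. and Munnier, A.: {\it Controllability of 3D low Reynolds number swimmers}, ESAIM Control Optim. Calc. Var. {\bf 20}, 2014.
\item{[MSL]} Montenegro-Johnson, T.D., Smith, D.J. and Loghin, D.: {\it Physics of rheologically enhanced propulsion: different strokes in generalized Stokes}, Phys. Fluids {\bf 25}, 081903, 2013.
\item{[NPP]} Nganguia, H., Pietrzyk, K. and Pak, O.S.: {\it Swimming efficiency in a shear-thinning fluid}, arXiv:1712.01305, 2017.
\item{[P]} Purcell, E.M.: {\it Life at low Reynolds number}, Amer. J. Phys. {\bf 45}, 3--11, 1977.
\item{[Q]} Qiu, T. et al.: {\it Swimming by reciprocal motion at low Reynolds number}, Nature Commun. {\bf 5}, 5119, 2014.
\item{[R]} Riesz, M.: {\it Int\'egrales de Riemann--Liouville et potentiels}, Acta Sci. Math. (Szeged) {\bf 9}, 1--42, 1938.
\item{[T]} Taylor, G.I.: {\it Analysis of the swimming of microscopic organisms}, Proc. Roy. Soc. London A {\bf 209}, 447--461, 1951.
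\item{[VL]} V\'elez-Cordero, J.R. and Lauga, E.: {\it Waving transport and propulsion in a generalized Newtonian fluid}, J. Non-Newtonian Fluid Mech. {\bf 199}, 37--50, 2013.
\item{[W]} Wolansky, G.: {\it On the mobility and efficiency of mechanical systems}, arXiv preprint, 2005; ESAIM Control Optim. Calc. Var. {\bf 13}, 657--668, 2007.
\item{[Wo]} Wolff, T.H.: {\it Gap series constructions for the $p$-Laplacian}, J. Anal. Math. {\bf 102}, 371--394, 2007.
\end{description}
\end{document}
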